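# Constrained Belief Updates Cost One Attention Head per Three Eigenvalues, for Generic Real Spectra and a Fixed Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

How many attention heads does the constrained belief update of Piotrowski et al. (2025) require? We count the heads that one softmax layer with a linear readout needs to reproduce this update to every accuracy at every context length, with no limit on width or weight size. Consider a hidden Markov model (HMM) with $r+1$ states and $k\ge2$ tokens. For almost every such model, attention that depends only on position needs $r$ or $r+1$ heads. We show that a standard layer with added token and position embeddings can use just $r/3+6k$ heads when the eigenvalues are real or $k=2$, and that it cannot use fewer than $r/3$. For $k=2$ and embeddings that depend jointly on token and position, the count is $r/5+O(1)$. The restriction to almost every HMM is necessary: a noisy cycle with $r$ distinct nontrivial eigenvalues needs only $o(r)$ heads.

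## 1 Introduction

Transformers trained on HMM data represent beliefs about the hidden state (Shai et al., 2024). Piotrowski et al. (2025) identified what the first attention layer contributes for the Mess3 process. It computes a *constrained belief*, a sum of separate corrections from each past token. In their account, value vectors identify the token, and attention weights supply powers of an eigenvalue of the transition matrix. A negative eigenvalue then takes two heads, since weights cannot change sign.

This suggests that the spectrum of the data fixes the number of heads, at about one per eigenvalue. We determine how far that count can be improved. Once scores depend on tokens, a head has three channels that can each carry an eigenvalue. For generic HMMs, no choice of weights carries more.

**Key contributions** (for one layer, a linear readout, arbitrary accuracy, and unrestricted width and weights):

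1. **Three eigenvalues per head.** Under a nondegeneracy condition, $r/3+6k$ standard heads suffice if the spectrum is real or $k=2$. With joint embeddings and $k=2$, $r/5+8$ heads suffice (Theorem 4).
2. **Matching lower bounds.** If the eigenvalues are also multiplicatively independent, as for almost every HMM, then $r/3$ and $r/5$ heads respectively are necessary (Theorem 5).
3. **Limits of the law.** Multiplicative relations among the eigenvalues can lower the count to $o(r)$, and a large vocabulary can raise it to at least $r$ (Section 4.5).

## 2 Background

### 2.1 Related Work

**Heads for linear filters.** Cordonnier et al. (2020) implement convolution with one head per offset. Li et al. (2021) give a matching rank bound by an argument that treats attention weights as fixed coefficients. The closest result is that of Ghodsi (2025). In a model where each head multiplies one value matrix by scalar weights, the head count for a linear state-space model equals the dimension spanned by its lag operators. That dimension is $r$ here, and Proposition 1 is a version of this count. Our constructions show that full softmax attention on a fixed vocabulary goes below it.

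**Head complexity.** Hsu (2026) and Rajaraman et al. (2026) prove head lower bounds for parity at unlimited precision. We borrow the terms *additive* and *joint* from the latter. These bounds use the high degree of the target. The constrained belief has degree one, so it needs a different obstruction.

**Tools from elsewhere.** Linearizing softmax with small scores and large values is standard (e.g., Giannou et al., 2023). Saving resources by cancelling divergent terms is the idea of border rank (Bini et al., 1979). Our lower bound uses mixed derivatives, in the spirit of Abelson (1980), and ends with Tao's (2016) argument for the slice rank of a diagonal tensor. Theorem 6 adapts communication bounds for cyclic shifts (Pudlák et al., 1997; Babai et al., 2003).

### 2.2 Constrained Beliefs and Their Spectrum

An HMM with $N=r+1\ge2$ states and tokens $\{0,\dots,k-1\}$, $k\ge 2$, has labeled transition matrices $T^{(z)}$. Let $T=\sum_zT^{(z)}$, with stationary row vector $\pi$. We assume every token has positive probability. The posterior after a single token is $b_z=\pi T^{(z)}/(\pi T^{(z)}\mathbf 1)$. The constrained belief, minus $\pi$, is

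$$R(z_{1:d})=\sum_{s=1}^d(b_{z_s}-\pi)T^{d-s}.$$

It lies in the $r$-dimensional space $E=\{v:v\mathbf 1=0\}$. Up to a function of $d$ alone, it equals

$$\sum_{s\le d}K_{d-s}(z_s),\qquad K_n(z)=(b_z-b_0)T^n.\tag{1}$$

Call the HMM **regular** if $T$ has $r$ distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_r$ on $E$, and $b_1-b_0$ has a nonzero component along each eigenvector. Then $K_1(1),\dots,K_r(1)$ are linearly independent, by the Vandermonde determinant.

Call it **generic** if, in addition, $\prod_i\lambda_i^{m_i}\ne1$ for every nonzero $m\in\mathbb Z^r$. Lebesgue-almost every HMM is generic (Appendix A). Mess3, whose symmetry produces a double eigenvalue, is not regular.

## 3 Methodology

**Layers.** We read the residual stream after attention through a linear map to $E$. Absorbing that map into the weights, an $H$-head layer outputs

$$F(z_{1:d})=\phi(d,z_d)+\sum_{h=1}^H\frac{\sum_{s\le d}e^{\sigma_h(d,z_d;s,z_s)}\,v_h(s,z_s)}{\sum_{s\le d}e^{\sigma_h(d,z_d;s,z_s)}}.$$

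Here $\phi$ is the skip connection, $v_h$ is the value, and $\sigma_h$ is the score. There is no beginning-of-sequence token. We distinguish three classes.

- **Joint.** The tables $\phi,v_h,\sigma_h$ are arbitrary. This covers layer normalization before attention, rotary encodings, and relative biases.
- **Positional.** The scores depend only on $(d,s)$, while $\phi$ and $v_h$ are arbitrary. This class contains the mechanism of Piotrowski et al.
- **Additive.** Inputs are sums of token and position embeddings. Thus $\phi$ and each $v_h$ are a function of position plus a function of token. Each score is a sum of four tables, indexed by $(d,s)$, $(d,z_s)$, $(z_d,s)$ and $(z_d,z_s)$. One-hot embeddings realize all such tables.

**Head counts.** For each class, take the least $H$ such that, for every $L$ and every $\varepsilon>0$, some $H$-head layer satisfies $\|F-R\|\le\varepsilon$ on all strings of length at most $L$. Denote these numbers by $H_{\rm joint}$, $H_{\rm pos}$ and $H_{\rm add}$. Width and weights may depend on $L$ and $\varepsilon$.

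**Kernels.** Fix $L$. A *kernel* is an array $G(d,s,z)\in E$, for $s\le d\le L$, with $G(d,s,0)=0$. It has *cost* at most $H$ in a class if the function $\sum_{s\le d}G(d,s,z_s)$ is a limit of outputs of $H$-head layers. Cost is subadditive, and upper bounds on cost pass to limits. Zero attention weights are allowed, as limits. Functions of $d$ alone are free through $\phi$, so upper bounds need only treat the kernel in (1).

## 4 Results

### 4.1 Positional attention needs one head per eigenvalue

For $s<d$, let $\Delta(d,s)$ be the change in $F$ when token $s$ of the all-zero string of length $d$ is replaced by $1$. If $F$ approaches $R$, then $\Delta(d,s)$ approaches $K_{d-s}(1)$.

**Proposition 1.** *For a regular HMM, $r\le H_{\rm pos}\le r+1$.*

*Proof.* In a positional layer, every $\Delta(d,1)$ lies in the span of the $H$ vectors $v_h(1,1)-v_h(1,0)$. At small enough error, $\Delta(2,1),\dots,\Delta(r+1,1)$ are independent. Hence $H\ge r$.

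The powers of $T$ on $E$ span an $r$-dimensional space. Let $M_1,\dots,M_r$ be a basis and put $M_0=-\sum_{h\ge1}M_h$. We can write $T^n=\sum_{h=0}^ra_h(n)M_h$ with all $a_h(n)>0$. After rescaling the $M_h$, we also have $\sum_{n=1}^La_h(n)<1$. Give head $h$ the value $(b_z-\pi)M_h$, weight $a_h(d-s)$ on each $s<d$, and the remaining weight on $d$. The skip connection corrects the term $s=d$. ∎

### 4.2 Token-dependent scores open two more channels

**Lemma 2.** *Let $A(d,\cdot)$ be a probability vector on $\{1,\dots,d\}$ for each $d$. Take scalars $g(d,z)$ and vectors $V(z),w(s)$, with $g(d,0)=0$ and $V(0)=0$. Put $\bar w(d)=\sum_sA(d,s)w(s)$. Then the kernel*

$$A(d,s)\big[V(z)+g(d,z)\big(w(s)-\bar w(d)\big)\big]\tag{2}$$

*has additive cost at most one.*

*Proof.* Use score $\log A(d,s)+\tau g(d,z_s)$, value $V(z_s)+w(s)/\tau$, and skip term $-\bar w(d)/\tau$. The attention weights are

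$$A(d,s)\big[1+\tau\big(g(d,z_s)-\bar g\big)+O(\tau^2)\big],\qquad \bar g=\sum_sA(d,s)g(d,z_s).$$

Substitute these and let $\tau\to0$. ∎

The three vectors in (2) have different origins. A token supplies its own value $V(z)$. It also changes the weight on the positional value $w(s)$. Through normalization, that weight is taken from the average $\bar w(d)$.

**Example: one head handles a negative eigenvalue.** Take two states, two tokens, and eigenvalue $\zeta\in(-1,0)$. Put $u=b_1-b_0$. For $d\ge2$, let $c_d=-\sum_{n=1}^{d-1}\zeta^n>0$. With $C_d$ the normalizing constant, set

$$A(d,s)=\frac{|\zeta|^{d-s}}{C_d}\ \ (s<d),\quad A(d,d)=\frac{c_d}{C_d},\quad w(s)=(-1)^su,\quad g(d,z)=(-1)^dC_dz,\quad V=0.$$

Then $\bar w(d)=0$, and (2) equals $\zeta^{d-s}zu=K_{d-s}(z)$ for $s<d$.

To fix the diagonal, add $\tau z_d\theta(s)$ to the score. By the same expansion, this adds $z_d\sum_sA(d,s)\theta(s)w(s)$ to the limit for $d\ge2$. Since $A(d,d)>0$, we can choose $\theta(2),\theta(3),\dots$ in turn to cancel the diagonal of (2), which already vanishes at $d=1$. The skip term $z_du$ supplies the correct diagonal. So one additive head suffices.

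### 4.3 One head carries three eigenvalues

To control $\bar w(d)$, we place most of the attention on the first three positions. Call the entries with $4\le s<d$ the *interior*. A kernel has *interior cost* at most $H$ if its interior is a limit of interiors of kernels of cost at most $H$. This notion is also subadditive and passes to limits.

**Lemma 3.** *Let $B,B_0,B_1\ge0$, let $p(d)$ range in a subspace of dimension at most two, and let $V,g$ be as in Lemma 2. Each of the following has interior cost at most one:*

*(a) in the additive class, $B(d,s)\big[V(z)+g(d,z)(p(d)+w(s))\big]$;*

*(b) in the additive class, $\mathbb 1[z=c]\,B(d,s)P(d)$, for any token $c\neq0$ and any vectors $P(d)$;*

*(c) in the joint class with $k=2$, $z\big[B_1(d,s)(p(d)+w_1(s))-B_0(d,s)(p(d)+w_0(s))\big]$.*

*In both classes, cost exceeds interior cost by at most $4(k-1)$.*

The proof is in Appendix B. Call a kernel *separable* if it has the form $P(d,z)+W(s,z)$. By (a) and (b), applied to one token at a time, a separable kernel has interior cost at most $2(k-1)$. Sums of separable kernels are separable. We can therefore let every head make a very large separable error, and pay only once to remove the total.

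**Theorem 4.** *For a regular HMM:*

1. *$H_{\rm add}\le r/3+6k$ if all eigenvalues are real or $k=2$;*
2. *$H_{\rm add}\le3r/8+6k$ in all cases;*
3. *$H_{\rm joint}\le r/5+8$ if $k=2$.*

*Proof.* **Three terms in one head.** Consider a kernel

$$G=\underbrace{\gamma(z)\beta(s)P(d)}_{\rm I}+\underbrace{\alpha(d,z)W(s)}_{\rm II}+\underbrace{\kappa(d,s)U(z)}_{\rm III}.\tag{3}$$

Greek letters denote real scalars. The functions $\gamma,\alpha,U$ vanish at $z=0$, and $P$ ranges in a subspace of dimension at most two. Choose $M$ with $\tilde\beta=\beta+M>0$. For small $\delta>0$, apply Lemma 3(a) with

$$B=\tilde\beta+\delta^2\kappa,\qquad V=U/\delta^2,\qquad g=\gamma+\delta\alpha,\qquad p=P,\qquad w=W/(\delta\tilde\beta).$$

Expanding gives

$$B\big[V+g(p+w)\big]=G+\Big[M\gamma(z)P(d)+\frac{\gamma(z)W(s)}{\delta}+\frac{\tilde\beta(s)U(z)}{\delta^2}\Big]+O(\delta).$$

The bracket on the right is separable. Given a sum of $n$ kernels of the form (3), use one head for each, subtract the sum of the brackets, and let $\delta\to0$. The interior cost is at most $n+2(k-1)$. The cost is therefore at most $n+6(k-1)$.

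**Real eigenvalues.** In an eigenbasis $u_1,\dots,u_r$,

$$K_{d-s}(z)=\sum_i\chi_i(z)\,\lambda_i^{d}\lambda_i^{-s}\,u_i,\qquad\chi_i(0)=0.$$

A real summand can be written as a term of any of the three types. If all eigenvalues are real, $n=\lceil r/3\rceil$ suffices.

**Complex eigenvalues.** A conjugate pair contributes $2\,\mathrm{Re}(\chi(z)\lambda^d\lambda^{-s}u)$. The real part of a complex scalar times a complex vector is a sum of two real products. So the pair is a sum of two terms of type II, or two of type III.

When $k=2$, we have $\chi(z)=z\chi(1)$, so the pair is also a sum of two terms of type I. For larger $k$ it is a sum of three such terms, because the product of $\chi(z)$ and $\lambda^{-s}$ takes three real multiplications. In both cases $P$ ranges in the span of $\mathrm{Re}\,u$ and $\mathrm{Im}\,u$.

Group the spectrum into $\lceil r/2\rceil$ blocks, each a conjugate pair or at most two real eigenvalues. For $k=2$, two heads carry three blocks, so $n=2\lceil r/6\rceil$ suffices. For any $k$, six heads carry $2+3+3=8$ blocks, so $n=6\lceil r/16\rceil$ suffices. This proves the first two claims.

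**Five terms in one joint head.** Let $k=2$, keep the same restriction on $P$, and consider

$$G(d,s,1)=\beta(s)P(d)+\sum_{c=0}^1\big[\alpha_c(d)W_c(s)+\kappa_c(d,s)U_c\big].$$

Write $\beta=\beta_1-\beta_0$ with $\beta_c>0$. Apply Lemma 3(c) with $p=P$ and

$$B_c=\beta_c(1+\delta\alpha_c+\delta^2\kappa_c),\qquad w_c=\frac{(-1)^{c+1}}{\beta_c}\Big(\frac{W_c}\delta+\frac{U_c}{\delta^2}\Big).$$

At $z=1$ the result is

$$G+\sum_c\Big[\frac{W_c(s)}\delta+\frac{U_c}{\delta^2}+\frac{\alpha_c(d)U_c}\delta\Big]+O(\delta).$$

The sum is again separable. Two heads now carry five blocks, so $H_{\rm joint}\le2\lceil r/10\rceil+6\le r/5+8$. ∎

### 4.4 No layer improves these ratios on a generic HMM

The constructions above rely on divergent weights that cancel between heads. A matching lower bound must survive all such cancellations, and must also cover softmax far from its linear regime.

**Theorem 5.** *For a generic HMM with any number of tokens,*

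$$H_{\rm add}\ge r/3\qquad\text{and}\qquad H_{\rm joint}\ge r/5.$$

The idea is to differentiate $\Delta(d,s)$ once in the destination and once in the source. The target yields a diagonal tensor of size $r$, and each additive head accounts for only three of its slices. Learned tables on discrete positions have no derivatives, so most of the proof goes into constructing a substitute.

*Proof.* Set $\nu=1$ for the additive class and $\nu=2$ for the joint class. Suppose that $H$ heads suffice. We show that $r\le(2\nu+1)H$.

**Step 1: the exact effect of one token.** Fix a head and let $o(d)$ be its output on the all-zero string. Let $a_0,a_1$ be its unnormalized weights on position $s<d$ when that position holds $0$ or $1$. Let $Z'$ be the normalizer after the replacement. The head's output changes by exactly

$$\frac{a_1\big(v(s,1)-o(d)\big)-a_0\big(v(s,0)-o(d)\big)}{Z'}.$$

In the additive class, $v(s,1)-v(s,0)=V$ is constant, and $a_1/a_0=\rho(d)$ does not depend on $s$. After an arbitrarily small perturbation of the scores, $\rho(d)\ne1$. The change then equals

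$$\frac{a_0(\rho(d)-1)}{Z'}\Big[\Big(\frac{\rho(d)V}{\rho(d)-1}-o(d)\Big)+v(s,0)\Big].$$

In both classes, therefore,

$$\Delta(d,s)=\sum_{h=1}^H\sum_{c=1}^{\nu}B_{hc}(d,s)\big(p_h(d)+w_{hc}(s)\big)\tag{4}$$

for some scalars $B_{hc}$ and vectors $p_h,w_{hc}$.

**Step 2: replacing positions by variables.** Identify $E\otimes\mathbb C$ with $\mathbb C^r$ so that $K_n(1)=\lambda^n:=(\lambda_1^n,\dots,\lambda_r^n)$. Write $\circ$ for the coordinatewise product, so $K_{d-s}(1)=\lambda^d\circ\lambda^{-s}$. Put

$$J=Hr(r+1)+1,\qquad I=\nu HrJ+1.$$

Let $\Phi$ be the polynomial map that sends unrestricted parameters $(B,p,w)$ to the $I\times J$ array of vectors

$$\Phi_{ij}=\sum_{h,c}B_{hc}(i,j)\big(p_h(i)+w_{hc}(j)\big).$$

Let $Q$ be a complex polynomial that vanishes on the image of $\Phi$. By (4) and continuity, $Q$ vanishes on the array $(\lambda^{d_i}\circ\lambda^{-s_j})_{ij}$ whenever $\min_i d_i>\max_j s_j$.

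A polynomial on $\mathbb C^r$ that vanishes at $\lambda^n$ for all large $n$ is zero. Indeed, genericity makes its monomials take distinct nonzero values at $\lambda$, and the Vandermonde determinant applies. The same holds for $\lambda^{-n}$. Apply this to each $d_i$ in turn, and then to each $s_j$. We obtain

$$Q\big((x_i\circ y_j)_{ij}\big)=0\tag{5}$$

identically, where $x_i$ and $y_j$ are vectors of $r$ independent indeterminates each.

Let $\Omega$ be the algebraic closure of $\mathbb C(x,y)$. Put $\mathcal O=\Omega[[t]]$ and $\mathbb F=\Omega((t))$, and write $O(t)$ for terms with entries in $t\mathcal O$. Expanding coefficients in a $\mathbb C$-basis of $\Omega$ extends (5) to polynomials over $\Omega$ that vanish on the image of $\Phi$. So the array $(x_i\circ y_j)$ lies in the Zariski closure of that image over $\Omega$.

We use the following standard fact from the theory of border rank (see Bürgisser et al., 1997, Chapter 20).

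> If $\Phi$ is a polynomial map between affine spaces over an algebraically closed field $\Omega$, and $X$ is in the Zariski closure of its image, then $\Phi(\theta)=X+O(t)$ for some $\theta$ with entries in $\Omega((t))$.

Hence there are parameters over $\mathbb F$ such that, for all $i,j$,

$$x_i\circ y_j+O(t)=\sum_{h,c}B_{hc}(i,j)\big(p_h(i)+w_{hc}(j)\big).\tag{6}$$

**Step 3: derivatives that separate rows from columns.** Every parameter in (6) may depend on all the variables. We need to vary $x_i$ while holding the $w$'s fixed.

Each $\partial/\partial x_{ia}$ extends uniquely to a derivation of $\Omega$, and then coefficientwise to $\mathbb F$. Call an $\mathcal O$-linear combination of these an *$x$-derivation*. It annihilates every $y_j$ and preserves both $\mathcal O$ and $t\mathcal O$. Define $y$-derivations in the same way. Let $e_a$ denote the standard basis vectors.

*Claim. Given $n<I$ elements of $\mathbb F$, there are an index $i$ and $x$-derivations $\partial_1,\dots,\partial_r$ that annihilate all $n$ elements and satisfy $\partial_ax_i=e_a+O(t)$. The same holds for $y$-derivations when $n<J$.*

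To prove the claim, identify the $x$-derivations with $\mathcal O^{Ir}$. Evaluation on the given elements is an $\mathcal O$-linear map to $\mathbb F^n$. Its image is finitely generated and torsion-free, hence free, and has rank at most $n$. Its kernel is therefore a direct summand. The reduction of this kernel modulo $t$ is a subspace of $(\Omega^r)^I$ of codimension at most $n$.

This subspace projects onto at least one of the $I$ blocks. Otherwise it would be annihilated by $I$ nonzero functionals supported on distinct blocks, forcing codimension at least $I$. Take such a block $i$, and lift preimages of $e_1,\dots,e_r$ to the kernel. This proves the claim.

We apply the claim twice.

- First apply it to the $\nu HrJ<I$ coordinates of all the vectors $w_{hc}(j)$. This gives a row $i$ and $x$-derivations $\partial_a$.
- Then apply it to the $Hr(r+1)<J$ coordinates of the vectors $p_h(i)$ and $\partial_ap_h(i)$, for this $i$. This gives a column $j$ and $y$-derivations $\partial'_b$.

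Now apply $\partial_a$, and then $\partial'_b$, to entry $(i,j)$ of (6). We do not need these derivations to commute. Dropping $i,j$ from the notation,

$$e_a\circ e_b+O(t)=\sum_{h,c}(\partial_aB_{hc})\,\partial'_bw_{hc}+\sum_h\Big(\sum_c\partial'_bB_{hc}\Big)\partial_ap_h+\sum_{h,c}(\partial'_b\partial_aB_{hc})(p_h+w_{hc}).\tag{7}$$

**Step 4: counting slices.** Define three subspaces of $\mathbb F^r$:

$$\begin{aligned}
S_1&=\{\xi:\textstyle\sum_a\xi_a\,\partial_aB_{hc}=0\text{ for all }h,c\},\\
S_2&=\{\xi':\textstyle\sum_{b,c}\xi'_b\,\partial'_bB_{hc}=0\text{ for all }h\},\\
S_3&=\{\xi'':\xi''\cdot(p_h+w_{hc})=0\text{ for all }h,c\}.
\end{aligned}$$

Their codimensions are at most $\nu H$, $H$ and $\nu H$. Each $S_\ell\cap\mathcal O^r$ is a direct summand of $\mathcal O^r$. Its reduction $\bar S_\ell\subseteq\Omega^r$ thus has the same codimension as $S_\ell$.

Take $\xi,\xi',\xi''$ in these three summands. Multiply (7) by $\xi_a\xi'_b$, sum over $a,b$, and take the dot product with $\xi''$. The right side vanishes. Reducing modulo $t$ gives

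$$\sum_a\xi_a\xi'_a\xi''_a=0\qquad\text{on }\bar S_1\times\bar S_2\times\bar S_3.$$

A subspace of dimension $q$ projects onto some $q$ coordinates. So $\bar S_3$ contains a vector $\xi''$ with at least $r-\nu H$ nonzero entries. The bilinear form $\mathrm{diag}(\xi'')$ has at least that rank. Because it vanishes on $\bar S_1\times\bar S_2$, its rank is at most the sum of their codimensions. Hence $r-\nu H\le\nu H+H$. ∎

Step 1 is unchanged if fixed tokens are placed before the string. The lower bounds therefore also hold with beginning-of-sequence or register tokens.

### 4.5 Resonant spectra and large vocabularies change the count

Genericity entered only in Step 2. The next result shows that distinct eigenvalues would not have been enough.

The *noisy cycle* has states $\mathbb Z_N$. At each step it advances by one with probability $1/2$, and otherwise jumps to a uniform state. It emits token $1$ with probability $2/3$ on entering state $0$, and with probability $1/3$ on entering any other state. Otherwise it emits token $0$.

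**Theorem 6.** *The noisy cycle is regular, so $H_{\rm pos}\ge r$, yet $H_{\rm add}=o(r)$ as $r\to\infty$. Every regular HMM has $H_{\rm add}\ge H_{\rm joint}\ge\lfloor\sqrt r\rfloor/3$.*

*Proof.* Appendix C treats the cycle. For the lower bound, let $q=\lfloor\sqrt r\rfloor$. Take sources $1,\dots,q$ and destinations $q+1,2q+1,\dots,q^2+1$. Their differences are exactly $1,\dots,q^2$, so at small enough error the $q^2$ vectors $\Delta(d,s)$ are independent. By (4), they lie in the span of $3qH$ vectors. ∎

Some dependence on $k$ in Theorem 4 is also unavoidable.

**Proposition 7.** *Every HMM satisfies $H_{\rm add}\ge\dim\mathrm{span}\{K_1(z):0\le z<k\}$.*

*Proof.* Write $v_h(s,z)=V_h(z)+w_h(s)$. Then

$$F(z,z)-F(z)=\text{const}+\sum_h\theta_h(z)\big(w_h(2)-w_h(1)\big),$$

where $\theta_h(z)$ is the attention paid to position 2. As $z$ varies, these vectors lie in an affine space of dimension at most $H$. The same must hold for their limits $b_zT-\pi$. ∎

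The bound equals $r$ when the vectors $K_1(z)$ span $E$. For Mess3 with informative emissions and a nonzero eigenvalue, it gives $H_{\rm add}\ge2$, whatever the sign of that eigenvalue. The one-head formulas of Piotrowski et al. avoid this obstruction because they rescale token vectors by position, which makes them joint.

## 5 Discussion and Conclusion

**Implications for interpretability.** Reading eigenvalues from attention patterns depends on the scores being independent of tokens. In our additive construction, the token dependence tends to zero, yet it carries about two thirds of the eigenvalues. A pattern can thus look positional to any fixed tolerance while the layer uses a different mechanism. Score variations have to be judged against the size of the values they multiply.

**Limitations and future work.** Our results concern representation, and we make no claim that training finds these layers. Their width grows with context length, and their weights diverge as the error tends to zero. The lower bounds give a positive error at some finite length, without estimating either quantity. The leading constant remains open in two generic cases with fixed $k\ge3$. For additive layers with complex eigenvalues it lies between $1/3$ and $3/8$. For joint layers it lies between $1/5$ and the additive constant.

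**Conclusion.** For generic HMMs with real spectrum and a fixed vocabulary, an additive attention layer reproduces the constrained belief to arbitrary accuracy with $r/3+O(1)$ heads. This improves on the positional mechanism by an asymptotic factor of three, and no larger factor is possible in that class.

## A Almost Every HMM Is Generic

Work in the interior of the polytope of labeled transition matrices. There $\pi$ and $b_z$ are rational functions of the parameters. As $T$ varies near the uniform matrix, its restriction to $E$ covers a neighborhood of the zero operator. In particular, its eigenvalues can be reciprocals of distinct large primes.

For nonzero $m\in\mathbb Z^r$, with positive and negative parts $m^\pm$, multiply $\prod_i\lambda_i^{m_i^+}-\prod_i\lambda_i^{m_i^-}$ over all orderings of the eigenvalues. The result is a polynomial in the entries of $T$, and it is nonzero at the example above.

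The determinant of $K_1(1),\dots,K_r(1)$ is a nonzero rational function. To see this, keep that $T$ and take $T^{(z)}=T\,\mathrm{diag}(\psi_z)$ for emission probabilities $\psi_z$. Then $b_z\propto\pi\circ\psi_z$, so $b_1-b_0$ can be any small vector in $E$.

Outside the countably many null sets on which these functions vanish, the HMM is generic. HMMs with distinct real eigenvalues form a nonempty open set, so almost all of those are generic too.

## B Proof of Lemma 3

Choose vectors $\omega_1,\omega_2,\omega_3$ whose convex hull contains the finitely many points $-p(d)$. Write $-p(d)=\sum_j\mu_j(d)\omega_j$ as a convex combination. Only destinations $d\ge5$ have interior entries. Let all earlier destinations attend to position 1.

**(a)** Apply Lemma 2 with $V/\eta$ and $g/\eta$, and with $w(j)=\omega_j$ for $j\le3$. Put $A(d,s)=\eta B(d,s)$ on the interior. Distribute the remaining weight over positions $1,2,3$ in proportions $\mu_j(d)$. As $\eta\to0$, we have $\bar w(d)\to-p(d)$, and the interior of (2) converges as required.

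**(b)** Put $A(d,s)=\eta B(d,s)$ on the interior and the remaining weight on $d$. Take $V=0$, $w(s)=-M^sP(s)$ and $g(d,z)=\mathbb 1[z=c]M^{-d}/\eta$. As $\eta\to0$, the interior of (2) tends to

$$\mathbb 1[z=c]\,B(d,s)\big(P(d)-M^{s-d}P(s)\big).$$

Now let $M\to\infty$.

**(c)** Give position $j\le3$ unnormalized weight $\mu_j(d)$ and value $\omega_j/\eta$. Give each $s\ge4$ value $w_{z_s}(s)/\eta$, with weight $\eta B_{z_s}(d,s)$ if $s<d$ and weight zero if $s=d$. The output is

$$\frac{-p(d)/\eta+\sum_sB_{z_s}w_{z_s}(s)}{1+\eta\sum_sB_{z_s}}=-\frac{p(d)}\eta+\sum_sB_{z_s}(d,s)\big(p(d)+w_{z_s}(s)\big)+O(\eta),$$

with sums over $4\le s<d$. Subtract the output on the all-zero string through $\phi$, and let $\eta\to0$.

**The boundary.** It suffices to show that $4(k-1)$ additive heads can add arbitrary values outside the interior while leaving the interior unchanged. Fix a token $c\ne0$.

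For each $s_0\in\{1,2,3\}$, let $P(d)$ be the desired correction at $(d,s_0,c)$, for $d>s_0$. Use Lemma 2 with $V=0$, $w(s_0)=0$ and $g(d,z)=\mathbb 1[z=c,\ d>s_0]$. For $d>s_0$, set $A(d,s_0)=A(d,d)=1/2$ and $w(d)=-4P(d)$. The resulting kernel equals $P(d)$ at $(d,s_0,c)$ and vanishes at every other off-diagonal entry.

What remains is a diagonal correction $\mathbb 1[z_d=c]D(d)$. Use the skip term $\mathbb 1[z_d=c]D(1)$ and one head with value $D(s)-D(1)$. Give it score $Ms$ if $z_d=c$, and $-Ms$ otherwise. As $M\to\infty$, it attends to $d$ in the first case and to position 1 in the second. This gives the correction, for a total of four heads per nonzero token. ∎

## C The Noisy Cycle

Let $e_j$, for $j\in\mathbb Z_N$, be the standard basis. The distribution $\pi$ is uniform, and $K_n(1)=C\,2^{-n}(e_n-\pi)$ for a constant $C>0$. The eigenvalues on $E$ are the nontrivial $N$th roots of unity divided by two. All nontrivial Fourier coefficients of $e_0-\pi$ are nonzero, so the HMM is regular.

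Fix an integer $q\ge2$. We claim that, for large $N$, there are subspaces $Y_x,W_y\subseteq\mathbb R^N$ of dimension at most $2N/q$ with

$$e_{x+y}\in Y_x+W_y\qquad\text{for all }x,y\in\mathbb Z_N.$$

The argument is the probabilistic construction of Pudlák et al. (1997), which we give over the reals.

Form sets $S_y\subseteq\mathbb Z_N$ by including each element independently with probability $1/q$. Let $W_y=\mathrm{span}\{e_j:j\in S_y\}$. With probability tending to one, every $|S_y|\le2N/q$.

For each $x$, define a graph on $\mathbb Z_N$ by joining $y\ne y'$ when $x+y'\in S_y$ and $x+y\in S_{y'}$. Its edges are independent, each with probability $q^{-2}$. By Turán's theorem, the complete graph on any set of at least $N/q$ vertices contains at least $c_qN^2$ edge-disjoint $q$-cliques, for some $c_q>0$. Each is present independently with probability $q^{-q(q-1)}$. A union bound over the at most $N2^N$ choices of graph and set shows that, with probability tending to one, every such set contains a $q$-clique. Fix a choice for which both events hold.

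Removing cliques greedily partitions each graph into at most $2N/q$ cliques, counting leftover vertices as singletons. Let $Y_x$ be spanned by the sums $\sum_{y'\in\mathcal C}e_{x+y'}$ over its cliques $\mathcal C$. If $y\in\mathcal C$, every summand other than $e_{x+y}$ lies in $W_y$. This proves the claim.

Take $x=d$ and $y=-s$ modulo $N$, and apply the linear map $e_j\mapsto e_j-\pi$. We obtain

$$K_{d-s}(1)=\sum_\ell a_\ell(d,s)P_\ell(d)+\sum_\ell a'_\ell(d,s)w_\ell(s),$$

with at most $2N/q$ terms in each sum. Split each coefficient into its positive and negative parts. Lemma 3(a) and (b) then give $H_{\rm add}\le8N/q+4$. Since $q$ was arbitrary, $H_{\rm add}=o(r)$. ∎
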